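# Rounding Density Personalized Group Queries: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a density personalized group query, every user states a lower and an upper bound on her number of friends in the group, and the bounds apply only if she is selected. We ask when a fractional group that satisfies every user in expectation can be rounded to a real group that satisfies all of its members. Assume that edge weights are at most 1 and that every user in the support expects at least δ friends. For queries without an initiator, we prove a sharp threshold. If every user accepts anything from one half to 1+ε times her expected number of friends, a nonempty feasible group exists once δ exceeds a constant depending only on ε. If users accept slightly less than one half, a linear-time algorithm also keeps almost the whole fractional size. If they insist on a fixed fraction above one half, the upper bounds must be relaxed by a factor Θ(1 + (log n)/δ) in the worst case, and rounding with any constant factor is NP-hard. With an initiator and a hop count of two, the factor Θ(1 + (log n)/δ) is needed for every fixed positive fraction. As a special case, every graph of large minimum degree has a nonempty induced subgraph in which each vertex keeps between 49% and 99% of its neighbors, and this is false with 51% in place of 49%.

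## 1 INTRODUCTION

Group queries select users of a social network subject to conditions on their friendships. Shen et al. [13] introduced the *Density-Customized Social Group Query (DCSGQ)*, in which each user chooses her own interval of acceptable local densities. They showed that DCSGQ is NP-hard to approximate within any ratio. Their scalable algorithm, `FSGSel-RR`, rounds a fractional solution. Two gaps remain in the understanding of this approach.

i) *No guarantee of feasibility.* A rounded group may contain dissatisfied members, and Shen et al. measure the satisfied share experimentally. Removing the dissatisfied members, as their baseline `G-Peeling` does, can push other members below their lower bounds. It is not clear whether this cascade stops before the group is empty.

ii) *General guarantees grow with the network.* Standard rounding satisfies everybody if all expected densities are Ω(log n) [12], or Ω(log Δ) for maximum degree Δ [4]. However, the number of friends a person wants at an event does not grow with the network. These bounds also ignore a distinctive feature of DCSGQ: a constraint disappears when its owner is left out.

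We therefore ask the following question. *If a fractional group satisfies every user in expectation, how much tolerance must the users have for a real group to exist?*

Suppose that a user who expects μ friends accepts any number in [aμ, bμ]. Since a random sample is concentrated around μ, one might expect any a < 1 < b to suffice when μ is large. This is false. Tolerance above μ cannot replace tolerance below it, and the answer changes exactly at a = 1/2. Our contributions are as follows. Edge weights are at most 1 throughout, and δ is the least expected density.

- We give a deterministic linear-time algorithm, `RoundPeel`, that puts every member's density between (1/2 − o(1))μ and (1 + o(1))μ and keeps 99% of the fractional size. The error terms depend only on that member's own μ. For large δ, a nonempty group also exists at a = 1/2 exactly, for every b > 1.
- For every fixed a in (1/2, 1) and large δ, the best possible b is Θ(1 + (log n)/δ), so the union bound is optimal. Rounding with constant b is NP-hard, even if an almost perfect rounding is promised.
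- `RoundPeel` keeps an initiator who is joined to all candidates by unit-weight edges, provided its weight guarantee is positive. With two hops, the best possible b is Θ(1 + (log n)/δ) for every fixed a in (0, 1).
- We obtain corresponding results when every user asks for between an α and a β fraction of her friends. Without an initiator, one range of (α, β) remains open.

Section 2 states the problem and the main theorems, and Section 3 discusses earlier work. Section 4 presents the algorithm. Sections 5 and 6 prove the lower bounds without and with an initiator, and Section 7 concludes. The paper is theoretical and reports no experiments.

## 2 PROBLEM FORMULATION AND ANALYSIS

Let $G=(V,E)$ be a simple graph with $n$ vertices, edge weights $f(u,v)\in(0,1]$, and vertex weights $w(v)\in[0,w_{\max}]$. Put $f(u,v)=0$ for non-edges, and let $d_H(v)=\sum_{u\in H}f(u,v)$ for $H\subseteq V$.

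Following [13], a group $H$ is *feasible* if $\underline d(v)\le d_H(v)\le\overline d(v)$ for all $v\in H$. In the version with an initiator $v_0$ and a hop count $h$, the group must also contain $v_0$ and lie within distance $h$ of $v_0$ in $G$.

**Definition 1** (Fractional group). A *fractional group* is a nonzero vector $x\in[0,1]^V$. Its support is $V_x$ and its size is $|x|=\sum_v x_v$. The *expected density* of $v$ is $\mu(v)=\sum_u f(u,v)x_u$, and $\delta(x)=\min_{v\in V_x}\mu(v)$.

**Definition 2** (Rounding). An *$(a,b)$-rounding* of $x$ is a nonempty set $H\subseteq V_x$ such that $a\mu(v)\le d_H(v)\le b\mu(v)$ for all $v\in H$.

If $\underline d(v)\le a\mu(v)$ and $b\mu(v)\le\overline d(v)$ throughout $V_x$, then every $(a,b)$-rounding is feasible. Imposing these inequalities on a given pool of candidates gives a linear program in $x$.

Conversely, if $x$ has full support, its $(a,b)$-roundings are exactly the nonempty feasible groups for the intervals $[a\mu(v),b\mu(v)]$. All our counterexamples have full support and unit edge weights, so they rule out every rounding method.

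**Problem: Fractional Group Rounding.**
**Given:** a fractional group $x$ and tolerances $a,b$.
**Find:** an $(a,b)$-rounding of $x$. In the version with an initiator, $x_{v_0}=1$ and the rounding must contain $v_0$.

Let $b^*(a,\delta,n)$ be the infimum of all $b\ge1$ such that a solution exists whenever $G$ has at most $n$ vertices and $\delta(x)\ge\delta$. Define $b^*_{\rm init}(a,\delta,n)$ in the same way for the version with an initiator.

**Theorem 1** (Threshold). *Fix $a\in(0,1)$, and let $\delta$ be at least a sufficiently large constant depending on $a$.*

1. *If $a\le1/2$, then $\sup_n b^*(a,\delta,n)\to1$ as $\delta\to\infty$.*
2. *If $a>1/2$, then $b^*(a,\delta,n)=\Theta(1+(\log n)/\delta)$.*
3. *For every $a$, $b^*_{\rm init}(a,\delta,n)=\Theta(1+(\log n)/\delta)$. The lower bound holds even if all vertices are within two hops of the initiator.*

*The constants in $\Theta$ depend only on $a$.*

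In an unweighted graph, call a nonempty set $H$ *$(\alpha,\beta)$-proportional* if $\alpha\deg(v)\le d_H(v)\le\beta\deg(v)$ for all $v\in H$. This is an $(\alpha,\beta)$-rounding of the all-ones vector. Equivalently, it is an $(\alpha/p,\beta/p)$-rounding of the constant vector $p$.

**Theorem 2** (Proportional groups). *Fix $0<\alpha<\beta<1$.*

1. *If $\beta>2\alpha$ and $\gamma>0$, every graph of minimum degree at least $\delta_0(\alpha,\beta,\gamma)$ has an $(\alpha,\beta)$-proportional group with at least $(\beta-\gamma)n$ members.*
2. *If $\alpha>1/2$ or $\beta\le\alpha+\alpha^3/2000$, there are arbitrarily large graphs of minimum degree $\Omega(\log n)$ with no such group.*
3. *For all $\alpha$ and $\beta$, there are arbitrarily large graphs of minimum degree $\Omega(\log n)$ in which some vertex belongs to no such group.*

We first record what sampling alone achieves. To *sample by* $y\in[0,1]^V$ is to put each $u$ into a set $R$ independently with probability $y_u$. Let $X_u$ be the indicator of $u\in R$. Let $Y=\sum_u f_uX_u$, where $f_u\in[0,1]$, and let $\nu=\mathbb EY$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

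$$\mathbb E\,e^{\theta(Y-\nu)}\le e^{\theta^2\nu}\qquad(|\theta|\le1).\tag{1}$$

**Lemma 1** (Union bound). *Let $a\in(0,1)$, $\delta(x)\ge\delta>0$ and $v_0\in V_x$. Then $x$ has an $(a,3c)$-rounding containing $v_0$, where $c=2+32\ln(2n)/((1-a)\delta)$. If $b>1$ and $\delta\ge C(a,b)\ln(2n)$, it has an $(a,b)$-rounding containing $v_0$.*

*Proof.* Sample by $y=\min\{1,cx\}$. For $v\in V_x$, write $\mu(v)=\mu_1+\mu_2$, where $\mu_1$ comes from the neighbors with $y_u=1$.

If $\mu_2\le(1-a)\mu(v)$, then always $d_R(v)\ge\mu_1\ge a\mu(v)$. Otherwise the remaining neighbors contribute a sum with mean $c\mu_2\ge32\ln(2n)$. By (1) with $\theta=-1/4$, this sum is at least $c\mu_2/2\ge\mu_2$ except with probability $(2n)^{-2}$.

By (1) with $\theta=1/2$, also $d_R(v)\le2c\mu(v)$ except with probability $(2n)^{-2}$. Some outcome therefore meets all these bounds. Adding $v_0$ raises each density by at most $1\le c\mu(v)$.

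For the second claim, sample by $x$. For $\varepsilon\le1$, inequality (1) gives $\Pr[|d_R(v)-\mu(v)|>\varepsilon\mu(v)]\le2e^{-\varepsilon^2\mu(v)/4}$. Take $\varepsilon=\frac12\min\{1-a,b-1\}$, apply a union bound, and add $v_0$. □

Lemma 1 gives the upper bounds in parts 2 and 3 of Theorem 1. It also shows that the order $\log n$ in Theorem 2 cannot be increased.

## 3 RELATED WORK

**Group queries.** Sozio and Gionis [14] solve community search with monotone constraints by peeling. Upper bounds on density destroy this monotonicity. Member-specific tolerances have also been studied recently in community search [9]. For DCSGQ, the guarantee in [13] comes from dynamic programming on a tree decomposition. Lampis [8] gives related bicriteria schemes for bounded treewidth. Our results make no assumption on the structure of the graph.

**Randomized rounding.** Lemma 1 is the argument of Raghavan and Thompson [12], and our derandomization uses Raghavan's pessimistic estimators [11]. The local lemma [4] replaces $n$ by the maximum degree. Bernshteyn and Lee [3], for example, use it to find subsets that meet all large neighborhoods proportionally.

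**Induced subgraphs with degree conditions.** One-sided conditions are well understood. Lovász [10] treats upper bounds. Stiebitz [15] and Falgas-Ravry, Markström and Verstraëte [5] treat lower bounds, the latter in proportional form.

The closest two-sided result that we know is due to Alon, Krivelevich and Sudakov [1, Proposition 2.1]. They peel at a common threshold below half the average degree, and they remark that the argument breaks down at one half. Our peeling step is a vertex-by-vertex form of this classical count. In their problem the target degree may be chosen freely, and they pass the barrier by other means. We show that for prescribed targets the barrier is a property of the problem itself.

**Tools for the lower bounds.** Our NP-hardness proof starts from a theorem of Guruswami and Lee [6]. The recursion in Section 6, which drops one part of a family at a time, is borrowed from near-unanimity interpolation [2] and from player simulation in secure computation [7].

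**Summary.** To our knowledge, no earlier work rounds two-sided personalized constraints with a guarantee independent of both $n$ and $\Delta$, or determines when this is possible.

## 4 ALGORITHM WITH ROUNDING AND PEELING (ROUNDPEEL)

`RoundPeel` chooses a sample, discards the members whose density is atypical, and then peels. A peeled member has lost more edge weight than she still has, so the cascade weakens as it spreads.

### 4.1 Design of RoundPeel

Fix $\gamma\in(0,1)$. For each vertex $v$, define

$$L(v)=2\ln\frac{\mu(v)+24}{\gamma},\qquad t(v)=2\sqrt{L(v)\max\{\mu(v),L(v)\}},\qquad \lambda(v)=\frac{2L(v)}{t(v)}.$$

We omit the argument $v$ when it is clear. Note that $\lambda\le1$, $\lambda^2\mu\le L$, and $t\ge\lambda t=2L\ge1$. For fixed $\gamma$ and large $\mu$, we have $t=O(\sqrt{\mu\log\mu})$.

For a set $R$ with indicators $X_v$, put $D_v=d_R(v)$ and

$$\psi_v=X_v\,e^{-2L}\left(e^{\lambda(D_v-\mu)}+e^{-\lambda(D_v-\mu)}\right),$$

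$$Z=\sum_v(1+\mu(v)+t(v))\,\psi_v,\qquad \Phi=w(R)-3w_{\max}Z.$$

**Algorithm 1** `RoundPeel`

1. Starting from the distribution obtained by sampling by $x$, fix the undetermined variables $X_v$ one at a time, never decreasing the conditional expectation of $\Phi$. Let $R$ be the result.
2. Let $B=\{v\in R:|D_v-\mu(v)|>t(v)\}$ and $H=R\setminus B$.
3. While some $v\in H$ has $d_H(v)<\mu(v)/2-t(v)$, remove $v$ from $H$.
4. Return $H$.

### 4.2 Performance Analysis

**Theorem 3** (Performance bound and time complexity). *For every fractional group $x$, `RoundPeel` returns a set $H\subseteq V_x$ with*

$$\mu(v)/2-t(v)\le d_H(v)\le\mu(v)+t(v)\quad\text{for all }v\in H,$$

$$w(H)\ge\sum_v w(v)x_v-\gamma\,w_{\max}|x|.\tag{2}$$

*It uses $O(|V|+|E|)$ operations on reals, counting exponentials, logarithms and square roots at unit cost.*

*Suppose also that $x_{v_0}=1$, that $v_0$ is joined to all other vertices of $V_x$ by edges of weight 1, and that the right side of (2) is positive. Then $v_0\in H$.*

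*Proof.* The density bounds follow from steps 2 and 3.

*Discarded vertices.* Let $v\in B$, so that $\psi_v\ge1$. We claim that $1+D_v\le(1+\mu+t)\psi_v$. This is clear if $D_v<\mu-t$. If $D_v=\mu+t+s$ with $s>0$, then $\psi_v\ge1+\lambda s$, and the claim follows from $\lambda t\ge1$. Hence

$$|B|+\sum_{v\in B}D_v\le Z.\tag{3}$$

*Peeled vertices.* Let $P$ be the set removed in step 3. For $v\in P$, let $\mathrm{kept}(v)$ be its density when it is removed, and let $\mathrm{lost}(v)=D_v-\mathrm{kept}(v)$. Since $D_v\ge\mu-t$ and $\mathrm{kept}(v)<\mu/2-t$,

$$\mathrm{lost}(v)>\mu/2>\mathrm{kept}(v)+t.$$

An edge inside $P$ counts once as kept and once as lost. Every other lost edge has an end in $B$. Summing over $P$ gives $\sum_{v\in P}t(v)\le\sum_{v\in B}D_v$. With $t\ge1$ and (3), we obtain $|R\setminus H|\le Z$. In particular, $w(H)\ge\Phi$.

*Expectation.* When we sample by $x$, the variables $X_v$ and $D_v$ are independent. So (1) gives $\mathbb E\psi_v\le2x_ve^{-L}$.

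Put $\Lambda=(\mu+24)/\gamma$. Then $e^{-L}=\Lambda^{-2}$, $L\le\Lambda$ and $t\le\mu+2L$, so $1+\mu+t\le4\Lambda$. Thus $v$ contributes at most $8x_v/\Lambda\le\gamma x_v/3$ to $\mathbb EZ$. After step 1, $\Phi$ is therefore at least the right side of (2).

*Initiator.* Under the additional hypotheses, $v_0\in R$ and $D_{v_0}=|R|-1$. If $v_0\in B$, then (3) gives $Z\ge|R|$.

If $v_0\in P$, then $t(v_0)<\mu(v_0)/2$, so $|R|\le1+3\mu(v_0)/2$. More than $\mu(v_0)/2$ vertices were removed before $v_0$, so $Z\ge1+\mu(v_0)/2$.

In both cases $3Z\ge|R|$ and hence $\Phi\le0$, a contradiction.

*Time.* The conditional expectation of $\psi_v$ is a sum of two products. Each has one factor for $v$ and one positive factor per neighbor. Fixing $X_u$ changes $O(1+\deg u)$ factors in total. Step 3 is implemented with a queue. □

Let $a<1/2$ and $b>1$. Since $t/\mu\to0$, there is a constant $\delta_0(a,b,\gamma)$ such that every $x$ with $\delta(x)\ge\delta_0$ has an $(a,b)$-rounding with at least $(1-\gamma)|x|$ members. Applying this to a constant vector $p\in(2\alpha,\beta)$ close to $\beta$ proves Theorem 2(1).

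### 4.3 The Boundary Case

At $a=1/2$ the cascade need not weaken. We still obtain a nonempty group, though we make no claim about its size.

**Theorem 4.** *For every $b>1$ there is a $\delta_0$ such that every $x$ with $\delta(x)\ge\delta_0$ has a $(1/2,b)$-rounding.*

*Proof.* We may assume $b=1+4\varepsilon$ with $0<\varepsilon\le1/4$. Choose $\delta_0\ge1/\varepsilon$ with $e^{-\varepsilon^2\delta_0/2}\le\varepsilon^2/8$. Sample by $y=\min\{1,(1+\varepsilon)x\}$. Throughout, $\mu$ still refers to $x$.

For $v\in V_x$, let $Y_v$ be the part of $D_v=d_R(v)$ contributed by neighbors with $y_u<1$, and let $r(v)=\mathbb EY_v$. Then

$$\mu(v)+\tfrac{\varepsilon}{2}r(v)\le\mathbb ED_v\le(1+\varepsilon)\mu(v).\tag{4}$$

If $r(v)=0$ for all $v\in V_x$, then $d_{V_x}(v)=\mathbb ED_v$ throughout $V_x$, and $V_x$ is the required rounding. Assume otherwise.

If $D_v>b\mu$, then $D_v-Y_v\le(1+\varepsilon)\mu\le(1+\varepsilon)D_v/b$, so $Y_v\ge\varepsilon D_v$. Conditioning on $u\in R$ raises $D_v$ by at most 1. Expanding $Y_v$ over the neighbors of $v$ therefore gives

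$$\mathbb E\big[D_v\mathbf 1_{D_v>b\mu}\big]\le\frac{r(v)}{\varepsilon}\Pr[D_v>b\mu-1]\le\frac{r(v)}{\varepsilon}e^{-\varepsilon^2\mu/2}\le\frac{\varepsilon}{8}r(v).$$

The middle step uses $b\mu-1\ge\mathbb ED_v+2\varepsilon\mu$ and (1) with $\theta=\varepsilon/2$.

Let $B=\{v\in R:D_v>b\mu(v)\}$ and $\Psi(S)=\sum_{v\in S}(d_S(v)-\mu(v))$. Removing $v$ from $S$ changes $\Psi$ by $\mu(v)-2d_S(v)$. Hence, by (4),

$$\mathbb E\Psi(R\setminus B)\ge\mathbb E\Psi(R)-2\,\mathbb E\sum_{v\in B}D_v\ge\frac{\varepsilon}{4}\sum_vy_vr(v)>0.$$

Take an outcome with $\Psi(R\setminus B)>0$, and repeatedly remove members of density below $\mu(v)/2$. Each removal increases $\Psi$, whereas $\Psi(\emptyset)=0$. The process ends at a nonempty set, which is a $(1/2,b)$-rounding. □

This proves Theorem 1(1).

## 5 LIMITS OF ROUNDING WITHOUT AN INITIATOR

In any sample of a suitable set of users, some large subset is selected entirely or not at all. A user whose friends lie mostly in that subset cannot attend. Ordinarily we would just leave her out. We build a graph in which her absence empties the whole group.

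### 5.1 Clouds and Probes

Our graphs are unweighted and contain a distinguished vertex set $C$, called the *base*. We set $x=\eta$ on $C$ and $x=1$ elsewhere. Two settings are treated together.

- *Personalized setting:* $a\in(0,1)$, $b\ge1$, $\eta=1/\lceil2b\rceil$ and $\sigma=1/2$.
- *Proportional setting:* $(a,b)=(\alpha,\beta)$, $\eta=1$ and $\sigma=1-\beta$.

In both settings $b\eta\le1-\sigma$. Unless stated otherwise, constants in Sections 5 and 6 depend only on $a$ and $\sigma$.

A *cloud* is an independent set of vertices outside $C$ that have the same neighborhood. To *join* two sets is to add all edges between them. Given a rounding $H$, a set is *active* if it meets $H$. We say that $H$ *splits* a set $S$ if $\emptyset\ne H\cap S\ne S$.

**Lemma 2** (Probes). *Suppose the neighborhood of $v$ consists of a set $S\subseteq C$ and $e$ vertices outside $C$, where $e<\min\{a,\sigma\}\,\eta|S|$. Then every $(a,b)$-rounding containing $v$ splits $S$.*

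*Proof.* We have $\mu(v)=\eta|S|+e$. If $H\cap S=\emptyset$, then $d_H(v)\le e<a\mu(v)$. If $S\subseteq H$, then $b\le1/\eta$ gives $b\mu(v)\le(1-\sigma)|S|+e/\eta<|S|\le d_H(v)$. □

### 5.2 Design of the Ring

**Lemma 3.** *Suppose that $a>1/2$, or that we are in the proportional setting with $\beta\le\alpha+\alpha^3/2000$. There are integer constants $g_0$ and $K$ with the following property.*

*Let $g$ be a positive multiple of $g_0$, and let $\mathcal S$ be a nonempty family of $s$-subsets of $C$, where $s\ge Kg/\eta$. In time polynomial in $g$, $|C|$ and $|\mathcal S|$, one can construct a graph with base $C$ such that $\delta(x)\ge g$ and every $(a,b)$-rounding splits every set in $\mathcal S$.*

The graph consists of *hubs*, which are clouds of size $g$, and *links* between hubs. Each link has a positive integer weight. We describe the layout here and implement the links in Section 5.3.

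If $a>1/2$, choose an integer $N$ with $N/(2N+1)>1-a$. Otherwise let $N=1$. For $z\ge N$, a *$z$-segment* is a directed path of hubs whose links have weights $z,z-1,\dots,N$, in this order. Concatenate the following segments into a directed ring.

- For each $S\in\mathcal S$, take an $N^2$-segment. From its first hub, add a side link of weight $N^2$ to a new hub $Q_S$ outside the ring. Call $Q_S$ a *probe*, and join it to $S$.
- For each $c\in C$, take a $z^*$-segment, where $z^*=\lceil|\mathcal S|/a\rceil+N$. Attach $c$ to its first link.

The *forward links* of a ring hub are its outgoing ring link and its side link, if it has one. Each forward link carries at least an $N/(2N+1)$ share of the total link weight at that hub. Indeed, if the hub has a side link, the three weights are $N,N^2,N^2$. Otherwise the outgoing weight $z$ is at least $N$, and the incoming weight is at most $z+1$.

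The implementation will have three properties, for every $(a,b)$-rounding.

- **(P1)** If a vertex added in Section 5.3 is selected, then a hub at an end of its link is active.
- **(P2)** If a ring hub is active, then so is the other end of each of its forward links.
- **(P3)** A probe vertex has $O(g)$ neighbors outside $C$. A base vertex has at least $z^*g$ neighbors in the link to which it is attached.

### 5.3 Derivation of Two Link Types

**5.3.1 Simple links, for $a>1/2$.** A link of weight $z$ is a cloud of $zg$ vertices. It is joined to both end hubs and to the attached base vertex, if there is one. Property (P3) is immediate.

Take $g_0>1/(2a-1)$. A link vertex has $\mu\ge2g$. If one end is inactive, its density is at most $g+1<2ag$. Thus an active link has *both* ends active, which gives (P1).

At a ring hub, the neighbors outside a given forward link form at most a $1-N/(2N+1)<a$ share of the neighborhood. Hence every forward link of an active hub is active, and (P2) follows.

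**5.3.2 Rigid links, for $\alpha\le1/2$ and $\beta\le\alpha+\alpha^3/2000$.** Now a hub could make up for a missing link by selecting more vertices from its other links. We prevent this by splitting each link into parts, at most one of which can be selected at a rate above $\beta$.

First give each ring hub a *loop*, that is, a link from the hub to itself. Its weight is the total weight of the other links at that hub. The loop then has share $1/2$, and each forward link has share at least $1/6$.

Let $q=\lceil20/\alpha\rceil$ and $\theta=1/q^2$. Since $q\le21/\alpha$, we have $\beta-\alpha\le\alpha\theta/4$. Let $g_0$ be a multiple of $q^2$ that exceeds $4/(\alpha\theta)$.

Consider a link of weight $z$, and let $Y$ be the union of its end hubs, so $|Y|\in\{g,2g\}$. The link consists of clouds $U_1,\dots,U_q$ and $T_1,\dots,T_q$ with

$$|U_i|=zg,\qquad |T_i|=i\theta|Y|.$$

Join each $U_i$ to $Y$, to $T_i$, and to the attached base vertex, if there is one. Property (P3) holds.

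Let $\rho=|H\cap Y|/|Y|$. If $U_i$ is active, its density constraint gives

$$0.9\alpha\le\alpha-q\theta-1/g\le\rho\le\beta(1+q\theta)+1/g<1.2\alpha.\tag{5}$$

In particular $\rho>0$. An active $T_i$ forces $U_i$ to be active, so (P1) holds.

If $T_i$ is active, then at most a $\beta$ fraction of $U_i$ is selected, because $U_i$ is the entire neighborhood of $T_i$. If $U_i$ is active and $T_i$ is not, then

$$\alpha(1+i\theta)-1/g\le\rho\le\beta(1+i\theta)+1/g.$$

These $q$ intervals are pairwise disjoint, since $(\beta-\alpha)(1+i\theta)+2/g<\alpha\theta$. So at most one $U_i$ has a selected fraction above $\beta$. The selected fraction of $\bigcup_iU_i$ is therefore at most $\beta+1/q\le1.1\alpha$, in every link.

Let $A$ be an active ring hub. Suppose its loop, or one of its forward links, had no active $U_i$. Then the selected fraction of its neighbors would be at most $\frac56\cdot1.1\alpha<\alpha$, which is impossible. So (5) applies to all of these links.

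The loop shows that less than a $1.2\alpha$ fraction of $A$ is selected. A forward link to a hub $A'$ shows that the selected fractions of $A$ and $A'$ add up to at least $1.8\alpha$. Hence $A'$ is active, which proves (P2).

### 5.4 Nonexistence and Hardness

*Proof of Lemma 3.* Every vertex has at least $g$ neighbors outside $C$, so $\delta(x)\ge g$. The graph has $O((|\mathcal S|+|C|)|\mathcal S|^2g)$ vertices. By (P3), we can choose $K$ so that Lemma 2 applies to every probe vertex.

Let $H$ be an $(a,b)$-rounding. We first show that some ring hub is active.

- A selected base vertex has density at least $az^*g>|\mathcal S|g$, and it has at most $|\mathcal S|g$ neighbors in probes. So its link is active, and (P1) gives an active ring hub.
- An active probe gives a selected base vertex, by Lemma 2.
- A selected link vertex gives an active ring hub or probe, by (P1).

Since $H$ is nonempty, some ring hub is active. By (P2), all ring hubs and all probes are active. Lemma 2 now shows that $H$ splits every set in $\mathcal S$. □

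*Proof of Theorems 1(2) and 2(2).* Let $s=\lceil Kg/\eta\rceil$ and $|C|=2s-1$, and let $\mathcal S$ consist of all $s$-subsets of $C$. No set splits all of them, so no $(a,b)$-rounding exists. Since $|\mathcal S|\le4^s$, the graph has $\exp(O(g/\eta))$ vertices.

In the proportional setting, the minimum degree is at least $g=\Omega(\log n)$.

In the personalized setting, given $\delta\ge g_0$, choose $g\in[\delta,2\delta]$. The graph has $\exp(O(b\delta))$ vertices. This is at most $n$ whenever $1\le b\le c(\ln n)/\delta$, for a suitable constant $c>0$. Hence $b^*\ge\max\{1,c(\ln n)/\delta\}$, which matches Lemma 1. □

For hardness we use the following consequence of the main theorem of Guruswami and Lee [6]. For all fixed $Q,k\ge2$, it is NP-hard to distinguish between two kinds of $Qk$-uniform hypergraphs:

- (yes) some $k$-coloring uses every color at least $Q-1$ times in every hyperedge;
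- (no) every 2-coloring has a monochromatic hyperedge.

**Theorem 5.** *For every fixed $\delta$, the following pairs of cases are NP-hard to distinguish on unweighted graphs.*

1. *For fixed $1/2<a<1<b$ and $0<\varepsilon\le\min\{1-a,b-1\}$, given $x$ with $\delta(x)\ge\delta$: either $x$ has a $(1-\varepsilon,1+\varepsilon)$-rounding, or it has no $(a,b)$-rounding.*
2. *For fixed $\alpha,\beta$ as in Theorem 2(2), given a graph of minimum degree at least $\delta$: either it has an $(\alpha,\beta)$-proportional group with at least $\alpha n$ members, or it has no such group of any size.*

*Proof.* Apply Lemma 3 to the hypergraph, with its vertex set as $C$. We choose $k$ first, then a large $g\ge\delta$, and then a large $Q$ with $Qk\ge Kg/\eta$. A no-instance yields a graph without a rounding. Consider a yes-instance.

For part 1, take $k=1/\eta$. Select one color class of $C$ and everything outside $C$. A probe vertex has $|d_H-\mu|\le k$ and $\mu\ge Q$. Every other vertex has at most one base neighbor, so it has $|d_H-\mu|\le1$ and $\mu\ge g$. For large $g$ and $Q$, this is a $(1-\varepsilon,1+\varepsilon)$-rounding.

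For part 2, choose $p=j/k\in(\alpha,\beta)$. Let $g$ be a multiple of $kg_0$, so that every cloud size is divisible by $k$. Select $j$ color classes of $C$ and exactly a $p$ fraction of every cloud. The selected fraction of each hyperedge is within $1/Q$ of $p$. So the selected fraction of each neighborhood is within $\max\{1/g,1/Q\}$ of $p$. Each base vertex has its own link, so $|C|\le n/g$ and the group has at least $p(1-1/g)n$ members. For large $g$ and $Q$, all requirements hold. □

## 6 LIMITS OF ROUNDING WITH AN INITIATOR

When $a$ is small, a selected user forces only a small share of her friends to attend, and she has a wide choice of which ones. The next construction defeats every such choice.

**Lemma 4.** *In either setting of Section 5.1, and for every integer $g\ge1$, there is a graph with $\exp(O(g/\eta))$ vertices and $\delta(x)\ge g$ that has a vertex $v_0$ in no $(a,b)$-rounding. Moreover, $x_{v_0}=1$ and every vertex is within two hops of $v_0$.*

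*Proof.* Let $r=\lceil3/a\rceil$ and $s=\lceil Kg/\eta\rceil$, where $K=3/\min\{a,\sigma\}$. Let the base $C$ be a clique on $2^rs$ vertices.

We build a rooted tree in which each node carries a family $\mathcal F$ of subsets of $C$. The root carries all subsets.

- If $|\mathcal F|>r$, partition $\mathcal F$ as evenly as possible into $\mathcal F_1,\dots,\mathcal F_{r+1}$. Give the node $r+1$ children, where child $i$ carries $\mathcal F\setminus\mathcal F_i$.
- If $|\mathcal F|\le r$, the node is a leaf. The sets in $\mathcal F$ cut $C$ into at most $2^r$ atoms. Choose an $s$-set $S$ inside a largest atom. No member of $\mathcal F$ splits $S$.

Replace each node by a cloud of size $g$. Join each cloud to its parent, and join each leaf cloud to its set $S$. Finally add one vertex adjacent to all others. Let $v_0$ be a vertex of the root cloud. Then $\delta(x)\ge g$, $x_{v_0}=1$, and the distance condition holds.

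Each step down the tree multiplies $|\mathcal F|$ by at most $1-1/(2r+2)$. The depth is therefore $O(r|C|)$, and the graph has $\exp(O(g/\eta))$ vertices.

Suppose an $(a,b)$-rounding $H$ contains $v_0$, and put $T=H\cap C$. A vertex in an internal cloud has $\mu\ge(r+1)g$. If at most one child cloud is active, its density is at most $2g+1\le3g<a(r+1)g$. So every active internal cloud has at least two active children.

If a node's family contains $T$, then so do the families of all its children except one. Hence an active internal node whose family contains $T$ has an active child whose family contains $T$. The root is such a node, so we reach an active leaf whose family contains $T$.

The set $S$ of this leaf is not split by $H$. But a leaf vertex has only $g+1<\min\{a,\sigma\}\eta s$ neighbors outside $C$. This contradicts Lemma 2. □

The proportional setting of Lemma 4 gives Theorem 2(3). In the personalized setting, take $g=\lceil\delta\rceil$. The graph then has $\exp(O(b\delta))$ vertices, and Theorem 1(3) follows as in Section 5.4.

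Lemma 4 also shows that the two restrictions in Theorem 3 are needed. The guarantee for the initiator does not extend from one hop to two. Nor can the additive loss in (2) be replaced by a multiplicative one, as we see by putting all vertex weight on $v_0$.

## 7 CONCLUSION

Suppose that expected densities exceed a suitable constant and that some slack is allowed above them. For queries without an initiator, fractional groups can then be rounded in networks of every size exactly when users accept half of their expected density. Above one half, or with an initiator two hops from some candidates, the union bound is optimal up to a constant factor.

For proportional groups without an initiator, the classification is incomplete. We have not decided the range $\alpha\le1/2$, $\alpha+\alpha^3/2000<\beta\le2\alpha$. In particular, we do not know whether every graph of large minimum degree has a nonempty group whose members each keep between 49% and 51% of their friends.

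## REFERENCES

[1] N. Alon, M. Krivelevich, and B. Sudakov. 2008. Large nearly regular induced subgraphs. *SIAM J. Discrete Math.* 22. arXiv:0710.2106.

[2] K. A. Baker and A. F. Pixley. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 165–174.

[3] A. Bernshteyn and E. Lee. 2021. Weak degeneracy of graphs. arXiv:2111.05908.

[4] P. Erdős and L. Lovász. 1975. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*. 609–627.

[5] V. Falgas-Ravry, K. Markström, and J. Verstraëte. 2018. Full subgraphs. *J. Graph Theory* 88. arXiv:1505.03072.

[6] V. Guruswami and E. Lee. 2018. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38. ECCC TR14-043.

[7] M. Hirt and U. Maurer. 2000. Player simulation and general adversary structures in perfect multiparty computation. *J. Cryptology* 13, 31–60.

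[8] M. Lampis. 2014. Parameterized approximation schemes using graph widths. In *ICALP*. arXiv:1311.2466.

[9] Y. Liu, F. Guo, Y. Zhang, and X. Cheng. 2026. Community search under member-specific tolerances. arXiv:2611.05951.

[10] L. Lovász. 1966. On decomposition of graphs. *Studia Sci. Math. Hungar.* 1, 237–238.

[11] P. Raghavan. 1988. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.* 37, 130–143.

[12] P. Raghavan and C. D. Thompson. 1987. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 365–374.

[13] C.-Y. Shen, S.-H. Ko, G.-S. Lee, W.-C. Lee, and D.-N. Yang. 2022. Density personalized group query. *PVLDB* 16, 4, 615–628.

[14] M. Sozio and A. Gionis. 2010. The community-search problem and how to plan a successful cocktail party. In *ACM SIGKDD*. 939–948.

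[15] M. Stiebitz. 1996. Decomposing graphs under degree constraints. *J. Graph Theory* 23, 321–324.
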